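# On the boundary conditions needed by periodic splines in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the two-stage periodic spline estimator in functional linear regression when the weight function is smooth but not periodic. The predictor is assumed to be a stationary process with bounded kurtosis whose spectral density has Gaussian or lighter tails. The penalty has order $m$, and the tuning parameters lie in a range containing the one used by Li and Hsing for the prediction error. We show that the estimator is consistent in $L^2$ if and only if the weight function satisfies the first $\lfloor m/2\rfloor$ of the $m$ periodic boundary conditions. If the first to fail has order $r<\lfloor m/2\rfloor$, the error grows like $\{\log(1/\lambda)\}^{m-2r-3/2}$, up to powers of $\log\log(1/\lambda)$, as the smoothing parameter $\lambda$ tends to zero. For squared-exponential and band-limited predictors, the error diverges on every subinterval. The prediction error nevertheless stays within a logarithmic factor of $1/n$ when $\lambda$ is of order $1/n$.

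*AMS 2020 subject classification:* 62G08; 62G20; 62R10; 65J20

*Keywords:* Boundary conditions; Functional data analysis; Legendre polynomials; Penalized least squares; Periodic spline

## 1. Introduction

Curves are usually analysed through a basis expansion, and the Fourier basis is often used whether or not they are periodic. In ordinary smoothing the cost is well understood. An error appears near the end points, which slows convergence without preventing it [7]. We ask what the cost is in the model

$$Y_i=\int_0^1X_i(t)f(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Li and Hsing [11] estimate $f$ by smoothing each noisy curve and then applying penalized least squares, with periodic splines of order $m$ at both stages. Their theory assumes that $X$ and $f$ satisfy $m$ periodic boundary conditions. They remark that the method remains usable otherwise, because periodic functions are dense, and they leave the effect on the rate unspecified. Which of the $m$ conditions does the estimator actually need?

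We answer this for stationary predictors whose spectral density has Gaussian or lighter tails, under the moment and tuning conditions of Section 2. Prediction needs none of the conditions. Estimation of $f$ needs exactly the first $\lfloor m/2\rfloor$, and without them the estimator diverges. For example, with the usual second-derivative penalty, a squared-exponential Gaussian predictor and $f(t)=t$, the $L^2$ error tends to infinity on every subinterval. With a first-derivative penalty it tends to zero.

The reason is that such a predictor measures the first $N$ Legendre coefficients of $f$ almost exactly and the others hardly at all. The bias is then confined to Legendre degrees near $N$, and it has to absorb the jump of $f$. Neighbouring Legendre polynomials have nearly proportional boundary values, so this requires large coefficients.

Existing theory for roughness penalties, such as Crambes et al. [4], Yuan and Cai [18] and Yan and Yao [17], places $f$ in the space on which the penalty is finite. The Fourier methods of Brunel and Roche [3] and Sphabmixay [15] assume periodic predictors. For $f$ outside the penalty space, the closest results are those of Natterer [12] and Hofmann and Plato [10]. They prove convergence under a two-sided comparison between the operator and a power of the penalty, which fails here. Gerth et al. [8] observe boundary oscillations numerically.

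Divergence is known for projection estimators with specially constructed operators; see Seidman [14] and Ghiglietti et al. [9]. Adcock et al. [1] prove that matching a polynomial to Fourier data is unstable, a problem in which the roles of our two bases are reversed. We know of no earlier criterion in terms of boundary conditions, or divergence rate, for a penalized estimator with a standard predictor.

Section 2 gives the assumptions and results. Section 3 discusses the choice of smoothing parameter and an example that can be solved by hand. Section 4 contains the proofs.

## 2. Assumptions and main results

### 2.1. Model assumptions and the two-stage estimator

Fix $m\ge1$. Let $W_2^m$ be the Sobolev space on $[0,1]$, with norm $\|\cdot\|_m$, and let $\|\cdot\|$ be the $L^2$ norm. Put $\Delta_jg=g^{(j)}(1)-g^{(j)}(0)$ and

$$W^m_{2,\mathrm{per}}=\{g\in W_2^m:\Delta_jg=0,\ 0\le j<m\}.$$

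The $X_i$ are independent copies of a zero-mean process $X$ with covariance operator $T$, and $\|g\|_T^2=\langle Tg,g\rangle$. We observe $Y_i$ and

$$Z_{i,j}=X_i(t_j)+\varsigma_{i,j},\qquad t_j=(2j-1)/(2J),\quad 1\le j\le J.$$

The families $\{X_i\}$, $\{\varepsilon_i\}$ and $\{\varsigma_{i,j}\}$ are independent of one another. Each error family is centred and uncorrelated, with a fixed finite variance.

Let $\phi_k(t)=e^{2\pi\mathrm ikt}$ and $K=\lfloor(J-1)/2\rfloor$. The first stage of [11] computes

$$\tilde X_i=\sum_{|k|\le K}\frac{z_{i,k}}{1+\rho(2\pi k)^{2m}}\,\phi_k,\qquad z_{i,k}=J^{-1}\sum_jZ_{i,j}\bar\phi_k(t_j).$$

The second stage takes $\hat f$ to be the minimizer over $g\in W^m_{2,\mathrm{per}}$ of

$$n^{-1}\sum_i\{Y_i-\langle\tilde X_i,g\rangle\}^2+\lambda\|g^{(m)}\|^2. \tag{2}$$

Its noise-free version $f_\lambda$ minimizes $\|f-g\|_T^2+\lambda\|g^{(m)}\|^2$ over the same space. We use two conditions.

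**(C1)** $E[X(s)X(t)]=\int e^{\mathrm i\omega(s-t)}\varphi(\omega)\,d\omega$ for a nonzero spectral density $\varphi$ with $\int e^{a\omega^2}\varphi(\omega)\,d\omega<\infty$ for some $a>0$. Also, $E\langle X,g\rangle^4\le C\|g\|_T^4$ for all $g$.

**(C2)** The sequences $J$, $\rho\ge0$ and $\lambda_0\to0$ are deterministic, with

$$(n\lambda_0)^{-1}=O(1),\qquad\rho=O(\lambda_0),\qquad J^{-1}=O(\lambda_0^{1+1/(2m)}).$$

The parameter $\lambda\ge\lambda_0$ may depend on the data, and $\lambda\to0$ in probability.

The moment bound in (C1) holds for Gaussian processes. We take the version of $X$ with smooth paths. Condition (13) of [11] implies (C2) with $\lambda=\lambda_0$.

### 2.2. Theoretical results

For $f\in W_2^m$, let $r$ be the smallest $j<m$ with $\Delta_jf\ne0$, and let $r=m$ if there is none. Write

$$\ell=\log(1/\lambda),\qquad\gamma=m-2r-\tfrac32.$$

Then $\gamma$ is never zero, and it is positive exactly when $r<\lfloor m/2\rfloor$.

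**Theorem 1.** *Assume (C1) and (C2), and let $f\in W_2^m$.*

*(i) If $r\ge\lfloor m/2\rfloor$, then $\|\hat f-f\|\to0$ in probability.*

*(ii) If $r<\lfloor m/2\rfloor$, there is a constant $C$ such that, with probability tending to one,*

$$\ell^\gamma(\log\ell)^{-C}\le\|\hat f-f\|\le\ell^\gamma(\log\ell)^C.$$

The divergence need not be a boundary effect. Consider the following further condition.

**(C3)** Either the integral in (C1) is finite for every $a$, or $\varphi(\omega)\ge ce^{-C\omega^2}$ for all $\omega$ and some $c,C>0$.

The first alternative covers every compactly supported density. The second covers the squared-exponential covariance.

**Theorem 2.** *Assume (C1)–(C3), and let $f\in W_2^m$ have $r<\lfloor m/2\rfloor$. For every interval $\mathcal I\subset[0,1]$ of positive length and every $\delta>0$, with probability tending to one,*

$$\|\hat f-f\|_{L^2(\mathcal I)}\ge\ell^{\gamma-\delta}.$$

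The prediction criterion of [11] does not reveal this behaviour.

**Theorem 3.** *Assume (C1) and (C2). For every $f\in W_2^m$,*

$$\|\hat f-f\|_T^2=O_p(\lambda\ell^{4m-2}+n^{-1}\log n).$$

The proof of Theorem 5 in [11] uses the inequality $\|(\check\Omega^T+\lambda W)^{-1}\check\Omega^T\check\beta\|\le\|\check\beta\|$, in their notation. It is valid when the two matrices commute. Our results show that its population version, $\|f_\lambda\|\le\|f\|$, can fail by an unbounded factor. For periodic $f$, their (19) and Lemma 8 supply the bound needed at that step.

The smoothness of the predictor is responsible for the divergence. For Matérn-type spectra, the interpolation argument of Natterer [12] gives the following contrast.

**Proposition 4.** *If $\varphi(\omega)\asymp(1+|\omega|)^{-2q}$ for some $q>1/2$, then $\|f_\lambda-f\|\to0$ as $\lambda\to0$, for every $m$ and every $f\in W_2^m$.*

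We make no claim for spectra between these two classes, or for $\lambda$ below the range in (C2).

## 3. Practical issues and an example

### 3.1. Smoothing parameter selection

Within the range of (C2), no selection rule repairs the estimator.

**Corollary 5.** *Assume (C1), let $J,\rho,\lambda_0$ be as in (C2), and let $f\in W_2^m$ have $r<\lfloor m/2\rfloor$. No choice of $\lambda\ge\lambda_0$, even one that depends on the data and on $f$, makes $\hat f$ consistent in $L^2$.*

Lowering the order does repair it. Under (C1) and (C2) with $m=1$, Theorem 1 gives consistency for every $f\in W_2^1$.

### 3.2. An example

Work on $[-1,1]$ with $f(x)=x$ and $m=2$. Suppose, as an idealization, that the data determine exactly the moments of $f$ of order less than an odd integer $k$. Let $g$ be the periodic function with these moments that minimizes $\|g''\|$.

Then $u=f-g$ is an odd polynomial of degree at most $k+2$, orthogonal to all polynomials of degree less than $k$. It satisfies $u(1)=1$ and the natural condition $u''(1)=0$. In terms of Legendre polynomials,

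$$u=\frac{(k+3)(k+4)P_k-k(k-1)P_{k+2}}{8k+12},\qquad\|u\|^2\sim\frac k{32}.$$

The relative error $\|u\|/\|f\|$ is about $0.74$, $0.84$ and $1.06$ for $k=5$, $11$ and $21$. For $m=1$ the same calculation gives $u=P_k$, whose norm tends to zero.

## 4. Proofs

Except in Lemma 10 we work on $[-1,1]$, with $\Delta_j$ the difference between the two end points. The change of variable multiplies $\lambda$ by a constant and preserves the assumptions. Throughout, $\lambda$ is small, and $c,C$ are positive constants that do not depend on it. Put

$$Fv(\omega)=\int_{-1}^1e^{\mathrm i\omega x}v(x)\,dx,\qquad Q(v)=\lambda^{-1}\|v\|_T^2+\|v^{(m)}\|^2.$$

Since $\|v\|_T^2=\int|Fv|^2\varphi$ and $Fv$ is entire, $T$ is injective. Subtracting a Taylor polynomial from $v$ then shows that

$$\|v\|_m^2\le CQ(v). \tag{3}$$

Let $\mathcal P_k$ be the polynomials of degree less than $k$, and $\Pi_k$ the orthogonal projection onto them. The orthonormal Legendre polynomials $p_k$ satisfy

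$$p_k^{(j)}(\pm1)=(\pm1)^{k+j}(k+\tfrac12)^{1/2}d_j(\nu_k),\qquad d_j(\nu)=\frac1{2^jj!}\prod_{i<j}\{\nu-i(i+1)\}, \tag{4}$$

where $\nu_k=k(k+1)$; see Szegő [16]. We use the Markov–Nikolskii inequality [2],

$$\|p^{(j)}\|_\infty\le C_jk^{2j+1}\|p\|,\qquad p\in\mathcal P_k. \tag{5}$$

The skew-adjoint antiderivative $Vv(x)=\frac12\int\operatorname{sgn}(x-y)v(y)\,dy$ satisfies $Vp_k=\alpha_{k+1}p_{k+1}-\alpha_kp_{k-1}$. Here $\alpha_0=0$ and $\alpha_k=(4k^2-1)^{-1/2}\le1/k$ for $k\ge1$. Hence $\|V(I-\Pi_k)\|\le2/k$, and

$$\|(I-\Pi_{k+j})v\|\le(2/k)^j\|(I-\Pi_k)v^{(j)}\|. \tag{6}$$

Finally, let $k_0=\lfloor\ell/(8\log\ell)\rfloor$ and $k_1=\lceil\ell\rceil$.

### 4.1. Proof of Theorem 1

**Lemma 6.** *Assume (C1).*

*(i) The eigenvalues of $T$ satisfy $\theta_j\le C^jj^{-j}$.*

*(ii) $Tv$ is within $\lambda^3\|v\|$ of $\mathcal P_{k_1}$, both uniformly and in $L^2$.*

*(iii) If $\|v\|_T^2\le2\lambda^{1/2}\|v\|^2$, then $\|\Pi_{k_0}v\|\le\|v\|/2$.*

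**Proof.** Let $\|v\|=1$, and note that $\int|\omega|^j\varphi\le C^{j+1}\sqrt{j!}$. If $v\perp\mathcal P_j$, then $|Fv(\omega)|\le\sqrt2|\omega|^j/j!$, so the min–max principle gives (i). The Taylor remainder of $Tv$ of order $k_1$ is at most $C^{k_1}/\sqrt{k_1!}=o(\lambda^3)$, which gives (ii).

For (iii), take a bounded set of positive measure on which $\varphi\ge c$. Let $q\in\mathcal P_{2k_0}$ be the Taylor polynomial of $Fv$ at zero. Its $L^2$ norm on this set is at most $C\lambda^{1/4}+C^{k_0}/(2k_0)!$. By the Remez inequality [2], its coefficients $\mathrm i^j\langle v,x^j\rangle/j!$ are at most $C^{k_0}$ times this bound. The absolute coefficients of $p_k$ sum to at most $C^{k+1}$. Therefore

$$\|\Pi_{k_0}v\|\le C^{k_0}k_0!\{\lambda^{1/4}+1/(2k_0)!\}\to0,$$

because $k_0!\le\lambda^{-1/8}$. □

The next lemma shows that a span of low-frequency sinusoids is close to a space of polynomials. The off-diagonal estimate in its proof is the classical one for functions of band matrices [5].

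**Lemma 7.** *Let $d$ be even and $0<\omega_1<\dots<\omega_{d/2}\le\Omega$. Let $\Pi_{\mathcal E}$ project onto the span $\mathcal E$ of the functions $\cos\omega_jx$ and $\sin\omega_jx$, and put $\kappa=1+d^{-2}\sum\omega_j^2$. For each $s\ge2$ there is $c_s>0$ such that, if $\max(1,\Omega)\le c_sd$ and $0\le b\le d$ is an integer,*

$$\|(I-\Pi_{\mathcal E})\Pi_{d-b}\|+\|(I-\Pi_{d+b})\Pi_{\mathcal E}\|\le Ce^{64s^2\kappa}(s^{-b}+e^{-d}),$$

*where $C$ is absolute.*

**Proof.** Let $G=\prod_j(I+\omega_j^2V^2)$. Differentiating $Gy$ $d$ times gives $\prod_j(\partial^2+\omega_j^2)y$. So $\mathcal E$ is the kernel of $M=(I-\Pi_d)G$.

Define $V_0$ by replacing $\alpha_k$ with zero for $k\le d/2$, and define $G_0$ from $V_0$. Then $\|V_0\|\le4/d$, and both $G$ and $G_0$ are self-adjoint. On $\mathcal P_d^\perp$, the powers $V^l$ and $V_0^l$ agree for $l\le d/2$. For $l\le d$,

$$\|V^l(I-\Pi_d)\|\le2^l(d-l)!/d!\le(2e/d)^l.$$

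The coefficient of $V^{2i}$ in $G$ is at most $(\kappa d^2)^i/i!$, and $\kappa\le2c_sd$. For small $c_s$ it follows that

$$\|(I-\Pi_d)(G-G_0)\|\le2\sum_{i>d/4}(4e^2\kappa)^i/i!\le e^{-d}.$$

The functions $\prod_j(1+\omega_j^2z^2)^{\pm1}$ are analytic and bounded by $e^{32s^2\kappa}$ on $|z|\le4s/d$. Expand them in powers of $V_0$, which is tridiagonal. With $\Gamma=2e^{32s^2\kappa}$, this gives

$$\|G_0^{\pm1}\|\le\Gamma,\qquad\|(I-\Pi_{k+b})G_0^{\pm1}\Pi_k\|\le\Gamma s^{-b}.$$

For a unit vector $y\in\mathcal E$ we have $\|(I-\Pi_d)G_0y\|\le e^{-d}$. Writing $y=G_0^{-1}G_0y$, we obtain $\|(I-\Pi_{d+b})y\|\le\Gamma^2s^{-b}+\Gamma e^{-d}$.

On $\mathcal P_d^\perp$, the adjoint $M^*$ is bounded below by $\Gamma^{-1}-e^{-d}$, which is at least $(2\Gamma)^{-1}$ for small $c_s$. Hence, for a unit vector $p\in\mathcal P_{d-b}$,

$$\operatorname{dist}(p,\mathcal E)\le2\Gamma\|Mp\|\le2\Gamma(\Gamma s^{-b}+e^{-d}).\qquad\square$$

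We now show that $H=T(T+\lambda)^{-1}$ is nearly a Legendre projection. For the sinc kernel, the closeness of the eigenfunctions to Legendre polynomials is classical [13]. To treat general densities, we write $H$ as an expected projection under determinantal sampling, an idea taken from randomized linear algebra; see Dereziński et al. [6].

**Lemma 8.** *Assume (C1). For every $A\ge1$ there is $\beta>0$ with the following property. Put $B=\lceil\beta\log\ell\rceil$. For all small $\lambda$ there is an integer $N\in[k_0,k_1]$ such that*

$$\begin{aligned}\langle(I-H)p,p\rangle&\le\ell^{-2A}\|p\|^2&&(p\in\mathcal P_{N-B}),\\ \langle Hv,v\rangle&\le\ell^{-2A}\|v\|^2&&(v\perp\mathcal P_{N+B}).\end{aligned} \tag{7}$$

**Proof.** *Step 1: discretization.* Let $\Omega=(4\ell/a)^{1/2}$. The mass of $\varphi$ outside $[-\Omega,\Omega]$ is $O(\lambda^4)$. Collecting the remaining mass over short cells gives finitely many distinct $\omega_j\in(0,\Omega]$ and weights $w_j>0$ such that

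$$\|v\|_{T_0}^2=\sum_jw_j|Fv(\omega_j)|^2,\qquad\|T-T_0\|\le\lambda^3,\qquad\sum_jw_je^{a\omega_j^2}\le C.$$

The operator $H_0=T_0(T_0+\lambda)^{-1}$ is within $\lambda^2$ of $H$. It preserves parity, so even and odd functions can be treated separately.

*Step 2: separation of eigenvalues.* Let $\theta_k^+$ and $\theta_k^-$ be the decreasing eigenvalues of $T_0$ on even and on odd functions. We claim that

$$\theta_k^+\le\lambda^{1/2}\ \Rightarrow\ \theta_k^-\le\theta_k^+/2,\qquad\theta_k^-\le\lambda^{1/2}\ \Rightarrow\ \theta_{k+1}^+\le\theta_k^-/2. \tag{8}$$

Let $v$ be odd, with $\psi=Vv$ orthogonal to the first $k-1$ even eigenvectors. Then $\|\psi\|_{T_0}^2\le\theta_k^+\|\psi\|^2$, so Lemma 6(iii) and (6) give $\|\psi\|\le C\|v\|/k_0$. Since $\psi(\pm1)=0$, we have $Fv=-\mathrm i\omega F\psi$. Thus

$$\|v\|_{T_0}^2\le(C\Omega/k_0)^2\theta_k^+\|v\|^2.$$

As $\Omega/k_0\to0$, the min–max principle proves the first implication. The second is proved in the same way for even $v$, with the extra constraint $\int v=0$.

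Let $N^\pm$ count the $\theta_k^\pm$ that exceed $\lambda$, and put $N=N^++N^-$. Lemma 6 gives $k_0\le N\le k_1$. By (8), $N^-\le N^+\le N^-+1$, and each sequence decreases geometrically once it is below $\lambda^{1/2}$. Consequently

$$\sum_k\min(\theta_k^\pm/\lambda,\lambda/\theta_k^\pm)\le C+k_1\lambda^{1/2}\le C. \tag{9}$$

*Step 3: a random projection.* Consider even functions; for odd ones replace cosines by sines. There $T_0=\sum_jx_j\otimes x_j$, with $x_j=\sqrt{w_j}\cos\omega_jx$. Draw an index set $S$ with probability proportional to $\lambda^{-|S|}$ times the Gram determinant of $\{x_j:j\in S\}$. By the Cauchy–Binet formula,

$$E\prod_{j\in S}z_j=\frac{\det(I+\lambda^{-1}\sum_jz_jx_j\otimes x_j)}{\det(I+\lambda^{-1}\sum_jx_j\otimes x_j)}. \tag{10}$$

Adjoin the vector $\sqrt\lambda\,v$ in the Cauchy–Binet expansion of the denominator, and use the determinant formula for a rank-one update. For even $v$ this gives

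$$\langle(I-H_0)v,v\rangle=E\operatorname{dist}^2(v,\mathcal E_S), \tag{11}$$

where $\mathcal E_S$ is the space of Lemma 7 with frequencies $\omega_j$, $j\in S$. The sines in $\mathcal E_S$ do not affect this distance.

By (10), $|S|$ is distributed as a sum of independent Bernoulli variables with means $\theta_k^+/(\theta_k^++\lambda)$. With (9), this gives $Ez^{\left||S|-N^+\right|}\le e^{Cz}$ for each $z\ge1$. Taking $z$ large shows, for any fixed $\beta>0$, that $d=2|S|$ satisfies $|d-N|\le B/2$ with probability $1-O(\ell^{-3A})$. On this event,

$$\kappa\le1+\Omega^2/k_0\le1+(40/a)\log\ell. \tag{12}$$

Apply Lemma 7 with $s=2$ and $b=\lfloor B/2\rfloor$. For large $\beta$ its bound is $O(\ell^{-2A})$. Both parts of (7) now follow from (11). □

Since $(I-H)^{-1}=I+T/\lambda$, the Cauchy–Schwarz inequality, (3) and (7) give the first of the bounds

$$\|\Pi_{N-B}v\|\le C\ell^{-A}Q(v)^{1/2},\qquad\|v\|\le Ck_0^{-1}Q(v)^{1/2}. \tag{13}$$

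The second follows from the first and (6).

**Lemma 9.** *Assume (C1) and let $0\le r<m$. Let $u=u_r$ minimize $Q$ subject to $\Delta_ju=1\{j=r\}$ for $0\le j<m$. If (7) holds with $A$ large enough, depending only on $m$, then*

$$Q(u)\le CN^{4m-4r-2},\qquad cB^{1/2-m}N^\gamma\le\|u\|\le CB^{1/2}N^\gamma.$$

*Moreover, $\|u-w\|=O(\ell^{-4m})$ for some $w=\sum a_kp_k$, where the sum is over $N-B\le k<N+B+2m$.*

**Proof.** Write $\epsilon_A$ for any quantity that is $O(\ell^{C_0-A})$, with $C_0$ depending only on $m$. We take $A$ so large that each such quantity below is $O(\ell^{-4m})$.

*Step 1: trial functions.* Integration by parts shows that

$$\xi_k(v):=\langle v^{(m)},p_k\rangle-(-1)^m\langle v,p_k^{(m)}\rangle=\sum_{j<m}(-1)^j\big[v^{(m-1-j)}p_k^{(j)}\big]_{-1}^1$$

depends only on the $2m$ boundary values of $v$ of order less than $m$. We claim that some $v^*$ with the same boundary values satisfies

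$$Q(v^*)\le(1+\epsilon_A)\sum_{k<N+B+m}\xi_k(v)^2. \tag{14}$$

There is a unique $y\in\mathcal P_{N+B+2m}$ with these boundary values that is orthogonal to $\mathcal P_{N+B}$. Indeed, a solution of the homogeneous system has the form $(1-x^2)^mq$ and is orthogonal to $q$, so it vanishes. The sum in (14) equals $\|y^{(m)}\|^2$, and $\|y\|\le\|y^{(m)}\|$ by (6).

Put $e=Hy$. By (7) and the identity $T(I-H)=\lambda H$,

$$\|e\|\le\ell^{-A}\|y\|,\qquad\|y-e\|_T^2\le\lambda\ell^{-2A}\|y\|^2.$$

Choose $q\in\mathcal P_{k_1}$ so that $e_0=(1-x^2)^mq$ satisfies $\Pi_{k_1}e_0=\Pi_{k_1}e$. By (5), at most half of $\|q\|^2$ lies within $ck_1^{-2}$ of the end points. Hence

$$\|q\|^2\le Ck_1^{2m}\langle e_0,q\rangle=Ck_1^{2m}\langle e,q\rangle,$$

and $\|e_0\|_m\le\epsilon_A\|y\|$. Lemma 6(ii) gives $\|e-e_0\|_T^2\le\lambda^3\|e-e_0\|^2$. So $v^*=y-e_0$ satisfies (14).

Take $v^{(r)}(1)=1$ and all other boundary values zero. Then $|\xi_k(v)|=p_k^{(m-1-r)}(1)$, and (4) and (14) give the bound on $Q(u)$.

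*Step 2: localization.* The Euler equation and the natural boundary conditions for $u$ are

$$u^{(2m)}=(-1)^{m+1}Tu/\lambda,\qquad\Delta_ju=1\{j=r\}\quad(0\le j<2m). \tag{15}$$

By Lemma 6(ii), $u$ is within $C\lambda^2\|u\|$ of $\mathcal P_{k_1+2m}$ in the $C^{2m}$ norm. By (3) and (5), $\|u^{(2m)}\|$ is therefore bounded by a fixed power of $\ell$.

Since $Tu/\lambda=H(u+Tu/\lambda)$, (7) gives $\|(I-\Pi_{N+B})u^{(2m)}\|=\epsilon_A$. By (6) and (13), $w=(\Pi_{N+B+2m}-\Pi_{N-B})u$ satisfies $\|u-w\|=\epsilon_A$. Applying (5) to the difference between $w$ and the polynomial approximant above yields

$$\|u-w\|_{C^{2m}}=\epsilon_A. \tag{16}$$

*Step 3: the lower bound.* Let $j$ range over the $m$ integers in $[0,2m)$ with the parity of $r$. Choose $c_j$, with $c_r=1$, so that

$$\Psi(y)=\sum_jc_j\nu_N^{-j}d_j(\nu_Ny)$$

vanishes to order $m-1$ at $y=1$. As $N\to\infty$, the polynomial $\nu_N^{-j}d_j(\nu_Ny)$ tends to $y^j/(2^jj!)$. The limiting linear system for the $m-1$ free coefficients is a nonsingular Vandermonde system. Thus the $c_j$ exist and are bounded, and $|\Psi(y)|\le C|y-1|^{m-1}$ on $[0,2]$.

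By (4), (15) and (16),

$$\nu_N^{-r}=\sum_jc_j\nu_N^{-j}\Delta_ju=2\sum_{k+r\text{ odd}}(k+\tfrac12)^{1/2}a_k\Psi(\nu_k/\nu_N)+\epsilon_A.$$

The last sum has $O(B)$ terms, each with $|\nu_k/\nu_N-1|\le CB/N$. Hence

$$N^{-2r}\le C(NB)^{1/2}(B/N)^{m-1}\|w\|,$$

which gives the lower bound.

*Step 4: the upper bound.* Write $\xi_k=\xi_k(u)$. By (5) and (13),

$$\langle u^{(m)},p_k\rangle=\xi_k+\epsilon_A\qquad(k<N-B). \tag{17}$$

So $\sum_{k<N/2}\xi_k^2\le CN^{4m-4r-2}$. By (4), on each parity class $\xi_k^2$ is a polynomial in $k$ of degree at most $4m-3$. Equivalence of norms on polynomials of bounded degree gives

$$\max_{k\le2N}\xi_k^2\le CN^{-1}\sum_{k<N/2}\xi_k^2\le CN^{4m-4r-3}.$$

Now $u$ minimizes $Q$ among functions with its own boundary values. By (14), $\|u^{(m)}\|^2\le\sum_{k<N+B+m}\xi_k^2+\epsilon_A$. Subtract the terms with $k<N-B-m$, using (17). Only $O(B)$ terms remain, so

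$$\|(I-\Pi_{N-B-m})u^{(m)}\|^2\le CBN^{4m-4r-3}.$$

The upper bound follows from (6) and (13). □

We can now describe the bias. Let $g_j$ be a multiple of the Bernoulli polynomial of degree $j+1$, rescaled so that $\Delta_ig_j=1\{i=j\}$. Then

$$f=f^\circ+\sum_{j<m}(\Delta_jf)g_j,\qquad f^\circ\in W^m_{2,\mathrm{per}}.$$

The derivative $g_j^{(m)}$ is constant, and so is orthogonal to $g^{(m)}$ for every periodic $g$. It follows that $g_j-(g_j)_\lambda=u_j$. By linearity,

$$f-f_\lambda=(f^\circ-f^\circ_\lambda)+\sum_{j<m}(\Delta_jf)u_j. \tag{18}$$

Using $f^\circ$ as a competitor in the definition of $f^\circ_\lambda$ gives $Q(f^\circ-f^\circ_\lambda)\le C$. By (13), the first term in (18) tends to zero in $L^2$. By (3) and Lemma 9,

$$Q(f-f_\lambda)+\|f_\lambda\|_m^2\le C\ell^{4m-2}. \tag{19}$$

**Lemma 10.** *Under (C1) and (C2), $h=\hat f-f_\lambda$ satisfies*

$$Q(h)=o_p(1)+O_p\{\log n/(n\lambda)\},\qquad\|h\|=o_p(1).$$

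**Proof.** We return to $[0,1]$. Let $e_i=\tilde X_i-X_i$, and let $\|\cdot\|_*$ be the dual norm of $W^m_{2,\mathrm{per}}$. Let $x_{i,k}$ be the Fourier coefficients of $X_i$. Since $E\|X\|_{C^1}^2<\infty$, we have $E|x_{i,k}|^2\le C/(1+k^2)$.

The step function equal to $X_i(t_j)$ on the $j$th cell is uniformly within $\|X_i'\|_\infty/J$ of $X_i$. Its $k$th Fourier coefficient is the noise-free $z_{i,k}$ multiplied by $\sin(\pi k/J)/(\pi k/J)$. Adding the noise, we obtain $E|z_{i,k}-x_{i,k}|^2\le C/J$ for $|k|\le K$. Therefore

$$E\|e_i\|_*^2\le CJ^{-1}+C\sum_{k\ge1}k^{-2m-2}\min(1,\rho^2k^{4m})=O(\lambda_0^{1+1/(2m)}).$$

Let $T_n=n^{-1}\sum X_i\otimes X_i$, and define

$$\zeta=\|(T+n^{-1})^{-1/2}(T_n-T)(T+n^{-1})^{-1/2}\|,\qquad\eta^2=n^{-1}\sum_i\|e_i\|_*^2.$$

Lemma 6(i) gives $\operatorname{tr}\{T(T+n^{-1})^{-1}\}=O(\log n)$. The moment bound in (C1) then gives $E\zeta^2=O(n^{-1}\log^2n)$. Hence

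$$\tau:=\zeta+\eta\lambda^{-1/2}=O_p(\lambda_0^{1/(4m)}).$$

Write $|v|_\lambda^2=\lambda Q(v)$. By (3) and (C2), for $v,v'\in W_2^m$ and periodic $g$,

$$|\langle(T_n-T)v,v'\rangle|\le C\tau|v|_\lambda|v'|_\lambda,\qquad n^{-1}\sum_i\langle e_i,g\rangle^2\le\lambda\tau^2\|g\|_m^2\le C\tau^2|g|_\lambda^2.$$

In particular, (2) has a unique minimizer with probability tending to one.

Let $\chi$ be the norm of the functional $g\mapsto n^{-1}\sum\varepsilon_i\langle\tilde X_i,g\rangle$ on $(W^m_{2,\mathrm{per}},|\cdot|_{\lambda_0})$. The $\varepsilon_i$ are uncorrelated and independent of the $\tilde X_i$, so

$$E\chi^2\le Cn^{-1}\big[\operatorname{tr}\{T(T+n^{-1})^{-1}\}+\lambda_0^{-1}E\eta^2\big]=O(n^{-1}\log n).$$

Put $u=f-f_\lambda$. Subtracting the normal equations of $f_\lambda$ from those of $\hat f$ gives

$$n^{-1}\sum_i\langle\tilde X_i,h\rangle^2+\lambda\|h^{(m)}\|^2=n^{-1}\sum_i\{\langle X_i,u\rangle-\langle e_i,f_\lambda\rangle+\varepsilon_i\}\langle\tilde X_i,h\rangle-\langle Tu,h\rangle.$$

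When $\tau\le1$, the left side is at least $(1-C\tau)|h|_\lambda^2$. The right side is at most

$$C\{\tau|u|_\lambda+\tau\sqrt\lambda\,\|f_\lambda\|_m+\chi\}|h|_\lambda.$$

Since $\ell\le\log(1/\lambda_0)$, we have $\tau\ell^{2m-1}=o_p(1)$, and (19) gives the first assertion.

By (13), $\|h\|^2=o_p(1)+O_p\{\log n/(n\lambda k_0^2)\}$. The last ratio tends to zero uniformly for $\lambda\ge n^{-1/2}$. For smaller $\lambda$ it also does, because $n\lambda\ge c$ and $k_0\ge c\log n/\log\log n$. □

**Proof of Theorem 1.** By Lemmas 8 and 9,

$$\|u_j\|=\ell^{m-2j-3/2}(\log\ell)^{O(1)}.$$

If $\gamma<0$, every term in (18) tends to zero. If $\gamma>0$, the term $j=r$ dominates all the others. These bounds are deterministic and hold for every small $\lambda$, so they apply to a data-dependent choice. Lemma 10 transfers them to $\hat f$. □

### 4.2. Proof of Theorem 2

We first show that under (C3), Lemma 8 holds with *every* $\beta>0$. Given $\beta$, fix $s$ so large that $s^{-\lfloor B/2\rfloor}\le\ell^{-3A}$. By Lemma 7, it suffices that $64s^2\kappa\le A\log\ell$ with probability $1-O(\ell^{-3A})$. Under the first alternative of (C3), this follows from (12) on taking $a$ large.

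Under the second alternative, we have the eigenvalue bound

$$\theta_j\ge C^{-j}j^{-j}. \tag{20}$$

To see this, consider the $j$-dimensional space of functions $v$ with

$$Fv(\omega)=q(\mathrm i\omega)\left\{\frac{\sin(\omega/j)}{\omega/j}\right\}^j,\qquad q\in\mathcal P_j.$$

These are derivatives of a B-spline, and are supported on $[-1,1]$. Normalize so that $\max_{|\omega|\le\sqrt j}|q(\mathrm i\omega)|=1$. On that interval the second factor is at least $5/6$ and $\varphi\ge C^{-j}$, so (5) gives $\|v\|_T^2\ge C^{-j}$. Outside it, Bernstein's growth bound gives $|q(\mathrm i\omega)|\le(2|\omega|/\sqrt j)^{j-1}$. Hence

$$|Fv(\omega)|\le(2\sqrt j)^{j-1}\min(1,j/|\omega|),$$

and $\|v\|^2\le C^jj^j$. This proves (20).

Define $T_1$ like $T_0$, with weights $w_je^{a\omega_j^2/2}$. The proof of Lemma 6(i) bounds its eigenvalues by $C^jj^{-j}$, uniformly in $\lambda$. For either parity, (10) and $T_1\ge T_0$ give

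$$E\exp\Big(\frac a2\sum_{j\in S}\omega_j^2\Big)\le\frac{\det(I+T_1/\lambda)}{\det(I+T_0/\lambda)}.$$

Write the right side as a product over eigenvalues. By (20) and $\|T-T_0\|\le\lambda^3$, the $j$th factor is at most $C^j$. For $j>3\ell/\log\ell$ it is at most $1+2^{-j}$. The product is thus at most $e^{Ck_0^2}$. By Markov's inequality, $\sum_{j\in S}\omega_j^2\le Ck_0^2$ with probability at least $1-e^{-k_0^2}$. So $\kappa=O(1)$ with the required probability.

We may assume that $\mathcal I=\{\cos t:t\in\Theta\}$ for a compact interval $\Theta\subset(0,\pi)$. Laplace's formula [16, Theorem 8.21.2] gives, uniformly on $\Theta$,

$$(\sin t)^{1/2}p_k(\cos t)=(2/\pi)^{1/2}\cos\{(k+\tfrac12)t-\pi/4\}+O(1/k).$$

For $w$ in Lemma 9, put $q(t)=\sum a_k\exp[\mathrm i\{(k+\frac12)t-\pi/4\}]$. We have $(\sum|a_k|)^2\le CB\|w\|^2$, and termwise integration gives $|\int_\Theta q^2|\le CB\|w\|^2/N$. Therefore

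$$\|w\|_{L^2(\mathcal I)}^2=\frac1\pi\int_\Theta|q|^2+O(B/N)\|w\|^2.$$

Up to a factor of modulus one, $q$ is a polynomial in $e^{\mathrm it}$ of degree $O(B)$. The Remez inequality on an arc [2] gives $\int_\Theta|q|^2\ge e^{-C_\Theta B}\|w\|^2$, where $C_\Theta$ does not depend on $\beta$.

We may assume $\delta<\gamma$. Choose $\beta$ with $C_\Theta\beta<\min(\delta,1/2)$. Then $B/N=o(e^{-C_\Theta B})$, and Lemma 9 gives

$$\|u_r\|_{L^2(\mathcal I)}\ge\ell^{\gamma-\delta/2-o(1)}.$$

The other terms in (18) have norm $O(1+\ell^{\gamma-1})$, and $\|h\|=o_p(1)$. Since it suffices to treat $\delta<1/2$, the result follows. □

### 4.3. Proof of Theorem 3

We have $\|\hat f-f\|_T^2\le2\lambda Q(h)+2\lambda Q(f-f_\lambda)$. Apply Lemma 10 and (19). □

### 4.4. Proof of Proposition 4

Write $\lambda=\delta^{2m+2q}$. Extend $v$ to the line by an operator that is bounded on both $L^2$ and $W_2^m$. Let $\psi$ be the part of the extension with frequencies at most $1/\delta$. Then

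$$\|v-\psi\|\le C\delta^m\|v\|_m,\qquad|\langle v,\psi\rangle|\le C\delta^{-q}\|v\|_T\|v\|.$$

With (3), these give $\|v\|^2\le C\delta^{2m}Q(v)$.

Choose a smooth $\psi_0$ on $[0,\infty)$ that vanishes beyond $1$, has $\psi_0^{(j)}(0)=(-1)^r1\{j=r\}$ for $j<m$, and has vanishing moments of all orders less than $q+1$. The function $\delta^r\psi_0\{(1-x)/\delta\}$ is a competitor for $u_r$, and scaling shows that its $Q$-value is $O(\delta^{2r+1-2m})$. So $\|u_r\|^2=O(\delta^{2r+1})$. The decomposition (18) and the bound $Q(f^\circ-f^\circ_\lambda)\le C$ do not use (C1), and they complete the proof. □

### 4.5. Proof of Corollary 5

Suppose that $\hat f\to f$ in probability. Each set $\{g\in W^m_{2,\mathrm{per}}:\|g^{(m)}\|\le C\}$ is closed in $L^2$ and does not contain $f$. Hence $\|\hat f^{(m)}\|\to\infty$ in probability. Comparing with $g=0$ in (2) gives $\lambda\|\hat f^{(m)}\|^2\le n^{-1}\sum Y_i^2=O_p(1)$. So $\lambda\to0$ in probability, and Theorem 1(ii) gives a contradiction. □
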